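# Off-Policy Policy Evaluation Without Knowing Where the Markov Property Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy policy evaluation when the observed state is Markov in some places and not in others. An oracle that knew these places could use a learned model there and importance sampling in between. We show how to compete with this oracle without knowing them. Our setting has a finite horizon, finitely many observed states, and known behavior and evaluation policies that depend only on the time and the current observed state. The environment may depend on the history arbitrarily. Our first estimator runs in polynomial time. Its error is at most the bias plus a sampling term of the best of exponentially many such hybrids, up to logarithms and factors polynomial in the horizon and the number of states. Our second estimator, which takes exponential time, competes with every variable-length memory structure. We show that its dependence on the size of that structure cannot be improved beyond logarithmic factors, and that no such guarantee is possible for two arbitrary state abstractions.

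## 1. Introduction

Predicting how a new policy will perform from logged data usually involves an uncomfortable choice. A model of the environment uses the data efficiently, but it can be wrong no matter how much data is collected if the observed state is not Markov. Importance sampling does not need the Markov property, but it can need a number of trajectories that is exponential in the horizon. Many applications lie between these cases. A patient's record may be a good state just after a full examination and a poor one a month later. A robot may know where it is near a landmark and not in a corridor.

Thomas & Brunskill (2016) asked for an estimator that automatically uses each method where it is appropriate. Their MAGIC estimator does this empirically on their *Hybrid* domain, where partial observability is confined to the beginning of a trajectory. In general, however, the Markov property may hold at any subset of the time–state pairs. With $N$ states and horizon $L$ there are up to $2^{NL}$ possibilities. They are not nested, and the one estimator that is valid for all of them, full importance sampling, is too noisy to decide among them.

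We solve this problem for finite observed state sets and known policies that depend on the time and the current state. We make three contributions.

The first is a polynomial-time estimator, SPLICE, that competes with all of these hybrids at once (Theorem 1). Suppose that some unknown, well-covered set of Markov states is visited at least once every $\ell$ steps, and that the one-step importance ratios are bounded. Then SPLICE needs a number of trajectories that is exponential in $\ell$ and polynomial in $N$ and $L$ (Corollary 1). More generally, consider an oracle that is told the Markov states *and the entire dynamics*, and only has to learn the rewards. In every environment, SPLICE reaches accuracy $\varepsilon$ with about $N^2L^4/\varepsilon^2$ times the data that this oracle needs for accuracy of order $\varepsilon/L$ (Corollary 2).

The second is an exponential-time estimator, CUBE, that competes with every variable-length memory structure (Theorem 2). These structures include Markov models, higher-order Markov models, the hybrids above, and plain importance sampling. Its bound involves only the bias, the second moment of the weights, and the size of the best structure.

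The third is a pair of lower bounds. The factor that CUBE pays for the size of the structure is necessary up to logarithms (Theorem 3). Choosing between just two arbitrary two-state abstractions can cost exponentially many trajectories (Theorem 4), so our positive results are not instances of a general model selection principle.

## 2. Notation

The observed state, action, and reward sets $\mathcal S,\mathcal A,\mathcal R$ are finite, and $N:=|\mathcal S|$. A trajectory is $(S_0,A_0,R_0,\dots,R_{L-1},S_L)$, where $S_L$ is a terminal state. The initial state is fixed; a random one can be generated by an extra step. The *history* at time $t$ is $H_t:=(S_0,A_0,R_0,\dots,S_t)$, and the *outcome* is $O_t:=(R_t,S_{t+1})$.

An *environment*, $M$, specifies an arbitrary distribution $M(\cdot\mid h_t,a)$ of $O_t$ for each history and action. This includes partially observable MDPs with any number of hidden states. Rewards satisfy $0\le R_t\le c_t$ for known constants with $\sum_tc_t\le1$, which can absorb discounting. Let $\bar c_t:=c_t+\dots+c_{L-1}$.

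We make one assumption throughout.

**Assumption 1** (Policies). *The behavior policy, $\pi_b$, and the evaluation policy, $\pi_e$, are known and depend only on $(t,S_t)$. If $\pi_b(a\mid t,s)=0$ then $\pi_e(a\mid t,s)=0$.*

We write $P$ and $\mathbf E$ for probability and expectation under $\pi_b$, and we call an event *possible* if it has positive $P$-probability. The one-step and multi-step importance ratios are
$$\rho_t:=\frac{\pi_e(A_t\mid t,S_t)}{\pi_b(A_t\mid t,S_t)},\qquad \rho_{u:t}:=\prod_{i=u}^{t-1}\rho_i .$$
Total variation distance is half of the $\ell_1$ distance. The letter $C$ denotes universal constants. The notation $\tilde O$ hides powers of the logarithms of its argument and of $1/\delta$.

## 3. Off-Policy Policy Evaluation (OPE) Without the Markov Property

We are given $n$ independent trajectories generated by $\pi_b$ and a failure probability $\delta\in(0,1)$. The goal is to estimate $v(\pi_e)$, the expected total reward of $\pi_e$ in $M$.

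The two extreme cases are well understood. Without the Markov property one can use per-decision importance sampling (Precup et al., 2000) or its doubly robust versions, DR and WDR (Jiang & Li, 2016; Thomas & Brunskill, 2016). When the Markov property holds everywhere, marginal ratios replace cumulative ones (Xie et al., 2019; Kallus & Uehara, 2020).

Existing methods for the cases in between mostly tune a length. MAGIC averages the *$j$-step returns*, which use importance sampling up to time $j$ and the model afterwards. SLOPE selects among such returns, and has an oracle inequality when their bias bounds and confidence widths are monotone (Su et al., 2020). Other methods keep a window of recent ratios (Guo et al., 2017; Yuan et al., 2021; Chaudhari et al., 2024). Polynomial guarantees for partially observable MDPs have relied on mixing (Hu & Wager, 2023) or on realizable classes with revealing conditions (Uehara et al., 2023; Zhang & Jiang, 2025). We assume none of these.

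A single non-Markov state can defeat every average of $j$-step returns.

**Proposition 1** (Failure of $j$-step returns). *For every $L\ge4$ there is a two-state, two-action OPE problem that is Markov at all but one time–state pair and has the following property. Form the DR or WDR $j$-step returns using the time-indexed maximum-likelihood model of the data, reading $0/0$ weights as $0$. With probability at least $1/3-n2^{-L/2}$, every combination of these returns whose coefficients sum to one has error at least $1/4$.* **Proof** *See Appendix D.1.*

On the same problem, Theorem 1 below gives accuracy $\varepsilon$ from $\tilde O(L^4/\varepsilon^2)$ trajectories.

## 4. Hybrid Models

In this section we define the family that we compete with. A *word* is a time-stamped stretch $(s_u,a_u,r_u,\dots,s_t)$ with $0\le u\le t<L$. Its length is its number of states. A *node* is a word of length one, that is, a time–state pair. A *cut set*, $B$, is any set of words, and $\|B\|$ is their total length.

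The *context*, $X_t^B$, is the suffix of $H_t$ that begins at the latest starting time of a word of $B$ occurring in $H_t$. If no word of $B$ occurs, it is all of $H_t$. When $B$ is a set of nodes, the context is the history since the last visit to $B$. This is a controlled version of the context models of Rissanen (1983).

The *hybrid model*, $M_B$, draws $O_t$ from $P(\,\cdot\mid X_t^B,A_t)$. Let $Q_B$ be the distribution of trajectories when $\pi_e$ is run in $M_B$, and let $\theta_B$ be its expected total reward. There are three familiar special cases:

- If $B=\emptyset$, then $M_B=M$.
- If $B$ contains all nodes, then $M_B$ is the Markov model that unlimited data would produce.
- If $B$ consists of the nodes after time $j$, then $M_B$ is the analogue of a $j$-step return.

We measure a cut set by its bias and its weights. Let $\eta_t(B)$ be the largest total variation distance between $M(\cdot\mid h,a)$ and $M(\cdot\mid h',a)$, over possible pairs $(h,a)$ and $(h',a)$ at time $t$ with the same context. The *bias level* is
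$$\eta(B):=\sum_{t<L}\eta_t(B).$$
It is zero exactly when the context is a Markov state, and $|\theta_B-v(\pi_e)|\le\eta(B)$ always holds (Lemma 1). The *hybrid weights* are
$$W_t^B:=\frac{Q_B(X_t^B=x)}{P(X_t^B=x)}\bigg|_{x=X_t^B},\qquad G_t^B:=W_t^B\rho_t .$$
If $B$ is a set of nodes and $y$, at time $u$, is the last one visited, then
$$W_t^B=w(y)\rho_{u:t},\qquad w(y):=Q_B(y)/P(y). \tag{1}$$
So the weight is a marginal ratio times the importance ratios since the last cut. We summarize the weights by their tail and their second moment:
$$T_B(K):=\sum_{t<L}\Big[Q_B(W_t^B>K)+Q_B(G_t^B>K)\Big],\qquad \chi(B):=\sum_{t<L}\mathbf E\big[(G_t^B)^2\big].$$

## 5. Selective Pooling via Lower Importance-Weighted Confidence Estimates (SPLICE) Estimator

SPLICE moves backward in time. At each node it either pools all of the trajectories into one value, as a model would, or lets each trajectory keep its own importance-weighted return. A per-state choice between bootstrapping and Monte Carlo returns was proposed for on-policy evaluation by Penedones et al. (2019).

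The difficulty in the off-policy setting is that a pooled value must be right for the histories that $\pi_e$ would bring to the node, and these histories may never appear in the data. Our main observation is that, as far as the future is concerned, their distribution is close to a *nonnegative mixture* of simple roll-ins. A roll-in follows $\pi_b$ up to some node and $\pi_e$ after it, with its importance weight restricted to an interval. The mixture depends on the unknown Markov states, but the family of roll-ins does not. It is therefore safe to pool whenever all roll-ins agree on the value.

Formally, a *roll-in* to a node $x$ at time $t$ is a function
$$\phi=\kappa^{-1}\rho_{u:t}\,\mathbf 1\{y\text{ and }x\text{ are visited}\}\,\mathbf 1\{\kappa'<\rho_{u:t}\le\kappa\}\in[0,1],$$
where $y$ is a node at a time $u\le t$, $\kappa'\ge0$, and $\kappa>0$.

Let $n\ge L$. Split the data into $L$ folds of size $n_0:=\lfloor n/L\rfloor$, and let $\widehat{\mathbf E}_t$ be the average over fold $t$. Set
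$$J:=\lceil\log_2n\rceil+1,\qquad \alpha^2:=\frac4{n_0}\log\frac{24L^2N^2J^2(2n+1)^3}{\delta}.$$
Let $I_0:=[0,1]$, and let $I_j:=(2^{j-1},2^j]$ for $1\le j<J$.

**Algorithm 1** (One pass with tolerance $\tau\in(0,1]$). Accept the terminal state with value $\widehat V=0$. For $t=L-1,\dots,0$:

1. For a trajectory, let $t^+$ be the first time after $t$ at which it is at an accepted node or the terminal state. Define
$$U_t:=\rho_{t:t^+},\qquad Y_t^+:=\sum_{i=t}^{t^+-1}R_i+\widehat V(t^+,S_{t^+}),\qquad Y_t^-:=\bar c_t-Y_t^+,$$
and $F_j^\pm:=U_tY_t^\pm\mathbf 1\{U_t\in I_j\}$.
2. For each node $x$ at time $t$, let $\hat\mu_j^\pm(x)$ be the least $\mu\ge0$ such that every roll-in $\phi$ to $x$ satisfies
$$\sqrt{\widehat{\mathbf E}_t[\phi F_j^\pm]}\le\sqrt{\mu\,\widehat{\mathbf E}_t[\phi]}+2^{1+j/2}\alpha. \tag{2}$$
3. Accept $x$ if $\sum_j\big(\hat\mu_j^+(x)+\hat\mu_j^-(x)\big)\le\bar c_t+\tau$. In that case set $\widehat V(x):=\min\{\sum_j\hat\mu_j^+(x),\bar c_t\}$.

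Return $\hat v_\tau$, the value of the initial node, or $0$ if that node was rejected.

The two sums in step 3 act as lower confidence bounds on the value and on its complement. A node is rejected when they contradict each other.

We remove the tolerance with Lepski's (1991) method. SPLICE runs the pass for $\tau_i=2^{-i}$, $i=0,\dots,J-1$. It intersects $[0,1]$ with the intervals $[\hat v_{\tau_i}-2L\tau_i,\ \hat v_{\tau_i}+2L\tau_i]$ in this order, and returns the midpoint of the last nonempty intersection.

**Theorem 1** (SPLICE – oracle inequality over all sets of nodes). *If Assumption 1 holds and $n\ge L$, then SPLICE can be computed with $O(n^2\log^2(2n))$ arithmetic operations. In every environment, with probability at least $1-\delta$, the following holds for all sets of nodes $B$ and all $K\ge1$:*
$$|\mathrm{SPLICE}-v(\pi_e)|\le C\left[L(L+\log n)\,\eta(B)+T_B(K)+NL^2\sqrt{\frac Kn}\,\log\frac{2nN}\delta\right].$$
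**Proof** *See Appendix B.*

By (1), the exponential cost is paid only over the longest non-Markov stretch.

**Corollary 1** (Short non-Markov stretches). *Let $B$ be a set of nodes with $\eta(B)=0$ that every possible trajectory visits within any $\ell$ consecutive steps. Suppose that $\rho_t\le\varrho$ for all $t$ and that $w(y)\le w_{\max}$ on $B$, where $w_{\max}\ge1$. Then $\tilde O(N^2L^4w_{\max}\varrho^{\ell}/\varepsilon^2)$ trajectories suffice for SPLICE to have error at most $\varepsilon$ with probability $1-\delta$.* **Proof** *The tail $T_B(w_{\max}\varrho^\ell)$ is zero.*

Large hybrid weights also obstruct an estimator that knows much more. Fix an environment and a set of nodes $B$ with $\eta(B)=0$. An *informed estimator* is told $M$, $B$, and a time $t$. It receives trajectories from $\pi_b$, each labeled with the value of an unknown reward function $f(X_t^B,A_t)\in\{0,1\}$, and must estimate the mean of $f$ under $\pi_e$. Let $n_B^\star(\varepsilon)\ge1$ be the least sample size at which some informed estimator has error at most $\varepsilon$ with probability $2/3$, for every $t$ and $f$.

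**Corollary 2** (SPLICE – comparison with informed estimators). *There is a universal $c>0$ such that, for every environment and every set of nodes $B$ with $\eta(B)=0$,*
$$\tilde O\!\left(\frac{N^2L^4}{\varepsilon^2}\;n_B^\star(c\varepsilon/L)\right)$$
*trajectories suffice for SPLICE to have error at most $\varepsilon$ with probability $1-\delta$.* **Proof** *See Appendix B.5.*

## 6. Context Union Bias Estimation (CUBE) Estimator

We now allow arbitrary words. Pairwise methods for model selection often compare two abstractions on their common *refinement*, which the data must then cover (Xie & Jiang, 2021). We instead compare $B$ and $B'$ through $B\cup B'$, whose contexts are *coarser* than both.

The reason this works is that adding correct cuts to any model, even a wrong one, changes nothing: if $\eta(B)=0$ then $\theta_{B\cup B'}=\theta_{B'}$ for all $B'$. This is the commutation property used by the bandwidth selection rule of Goldenshluger & Lepski (2011), and we follow the form of their rule.

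We also need an error bar for each candidate. A sample variance cannot provide one, because it misses large weights that were never observed, as Thomas & Brunskill (2016, Appendix J) point out. We use the fact that the weights should average to one. Let
$$\psi_K(z):=\frac{Kz}{K+z},$$
a soft clipping related to implicit exploration (Neu, 2015). The mass that it removes, $z-\psi_K(z)$, is at least $\psi_K(z)^2/K$. So the missing mass controls both the clipping bias and the variance.

A *candidate* is a pair $\xi=(B,K)$ with $K\in\{1,\dots,n\}$. Its weights come from a forward recursion like that of Xie et al. (2019):
$$\widehat W_0:=1,\qquad \widehat G_t:=\psi_K(\widehat W_t\rho_t),\qquad \widehat W_{t+1}:=\begin{cases}\omega(X^B_{t+1})&\text{if }X_{t+1}^B\in B,\\ \widehat G_t&\text{otherwise.}\end{cases} \tag{3}$$
Here $\omega(x)$ is the mean of $\widehat G_t$ over the observed trajectories with $X_{t+1}^B=x$, rounded down to a multiple of $1/n$. It is zero if there are no such trajectories. With $\widehat{\mathbf E}$ denoting the average over all of the data, let
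$$\iota(B):=(\|B\|+1)\log\frac{16|\mathcal S||\mathcal A||\mathcal R|Ln^2}{\delta},\qquad d_\xi:=\frac{LK\iota(B)}n,$$
$$\hat\theta_\xi:=\sum_t\widehat{\mathbf E}[\widehat G_tR_t],\qquad \hat r_\xi:=3\big(1-\widehat{\mathbf E}[\widehat G_{L-1}]\big)+300\,d_\xi .$$

For $\xi'=(B',K')$, let $\xi\vee\xi':=(B\cup B',\min\{K,K'\})$. The *estimated bias*, $\hat\beta_\xi$, is the least $\beta\ge0$ such that, for all candidates $\xi'$,
$$|\hat\theta_{\xi\vee\xi'}-\hat\theta_{\xi'}|\le\hat r_{\xi\vee\xi'}+\hat r_{\xi'}+\beta, \tag{4}$$
$$\hat r_{\xi\vee\xi'}\le7(\hat r_\xi+\hat r_{\xi'})+5\beta\quad\text{whenever }K'\le K. \tag{5}$$
Condition (5) prevents a wrong candidate from passing (4) merely because a union has a wide error bar. CUBE selects a candidate that minimizes $\hat r_\xi+\hat\beta_\xi$ and returns its $\hat\theta_\xi$, clipped to $[0,1]$.

**Theorem 2** (CUBE – oracle inequality over all cut sets). *If Assumption 1 holds then, in every environment, with probability at least $1-\delta$,*
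$$|\mathrm{CUBE}-v(\pi_e)|\le\min_B\left\{31\,\eta(B)+C\sqrt{\frac{L\,\chi(B)\,\iota(B)}n}\right\},$$
*where the minimum is over all sets of words.* **Proof** *See Appendix C.*

Only the weights of the cut set that attains the minimum appear in this bound. All other candidates may be arbitrarily poorly covered. Taking $B=\emptyset$ and $\delta=n^{-2}$ in Theorems 1 and 2, the Borel–Cantelli lemma shows that both estimators are strongly consistent in every environment.

## 7. Lower Bounds

The squared error in Theorem 2 grows linearly with $\|B\|$. This cost can arise solely from not knowing where the Markov states are.

**Theorem 3** (Price of not knowing the Markov states). *Let $k=rq$ for positive integers $r$ and $q$, with $48\le k\le(4/3)^r$. Let $L=r+1$ and $n\ge k4^r$. There are policies satisfying Assumption 1, environments $M_0$ and $M_z$, and sets $B_z$ of $k$ nodes, for $z\in\{0,1\}^k$, such that:*

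1. *In both $M_0$ and $M_z$ we have $\eta(B_z)=0$ and $\chi(B_z)\le L^2$, and an estimator that is told $z$ has mean squared error at most $L/n$.*
2. *Every estimator that is not told $z$ has error at least $\frac1{16}\sqrt{k/n}$ with probability at least $2/5$ in one of these environments.*

**Proof** *See Appendix D.2.*

Since $r$ may be of order $\log k$, this matches Theorem 2 on this family up to powers of $\log k$ and $\log n$. Our next result shows that some restriction on the abstractions, such as our use of suffixes, is necessary.

**Theorem 4** (No analogue for arbitrary abstractions). *For every $L\ge3$ there are policies satisfying Assumption 1, two environments $M^0,M^1$, and two known, recursively updated, binary summaries $\zeta^0,\zeta^1$ of the history, such that:*

1. *In $M^i$, the summary $\zeta^i$ is the state of an MDP that generates the rewards, and its marginal state–action ratios are at most $4$.*
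2. *If $n\le2^{L-3}$, then every estimator has error at least $1/2$ with probability at least $3/8$ in one of the two environments.*

**Proof** *See Appendix D.3.*

## 8. Conclusion

With finitely many observed states and known policies that depend on the time and the current state, one does not need to know where a Markov model is right in order to benefit from it there. SPLICE obtains this benefit in polynomial time, with polynomial overhead. CUBE extends it to all variable-length memories, at a cost in the size of the memory that is unavoidable up to logarithms. Our results are theoretical, and we have not optimized the constants or the powers of $L$.

## References

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Cai, T. T. and Low, M. G. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32(2), 2004.

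Chaudhari, S., Deshpande, A., da Silva, B. C., and Thomas, P. S. Abstract reward processes: Leveraging state abstraction for consistent off-policy evaluation. arXiv:2410.02172, 2024.

Goldenshluger, A. and Lepski, O. Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39(3), 2011.

Guo, Z. D., Thomas, P. S., and Brunskill, E. Using options and covariance testing for long horizon off-policy policy evaluation. arXiv:1703.03453, 2017.

Hu, Y. and Wager, S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*, 2016.

Kallus, N. and Uehara, M. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 21, 2020.

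Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 1991.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y., and Chen, C. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

Neu, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

Penedones, H., Riquelme, C., et al. Adaptive temporal-difference learning for policy evaluation with per-state uncertainty estimates. In *NeurIPS*, 2019.

Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. In *ICML*, 2000.

Rissanen, J. A universal data compression system. *IEEE Transactions on Information Theory*, 29(5), 1983.

Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. arXiv:2002.07729, 2020.

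Thomas, P. S. and Brunskill, E. Data-efficient off-policy policy evaluation for reinforcement learning. In *ICML*, 2016.

Uehara, M., et al. Future-dependent value-based off-policy evaluation in POMDPs. In *NeurIPS*, 2023.

Xie, T. and Jiang, N. Batch value-function approximation with only realizability. In *ICML*, 2021.

Xie, T., Ma, Y., and Wang, Y.-X. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In *NeurIPS*, 2019.

Yuan, C. J., Chandak, Y., Giguere, S., Thomas, P. S., and Niekum, S. SOPE: Spectrum of off-policy estimators. In *NeurIPS*, 2021.

Zhang, Y. and Jiang, N. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134, 2025.

## A. Preliminaries

We begin with three properties of contexts. Each holds because whether a word starts at or after time $u$ can be read from the part of the history that begins at time $u$.

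**Property 1.** *If a history has context $x$, then every history ending with $x$ has context $x$.*

**Property 2.** *$X_t^{B\cup B'}$ is the shorter of $X_t^B$ and $X_t^{B'}$, and it is a function of either one.*

**Property 3.** *$X_{t+1}^B$ is a function of $(X_t^B,A_t,O_t)$. Unless $X_{t+1}^B\in B$, it equals this entire string.*

By Property 3 and induction, every context generated under $Q_B$ is possible, so $M_B$ is well defined. The density of $(X_t^B,A_t,O_t)$ under $Q_B$ relative to $P$ is $G_t^B$. Hence
$$W_0^B=1,\qquad W_{t+1}^B=\mathbf E[G_t^B\mid X_{t+1}^B],\qquad \theta_B=\sum_t\mathbf E[G_t^BR_t]. \tag{6}$$
If $y\in B$ is a node, then under $Q_B$ the future after a visit to $y$ is independent of the past. We write $Q_{B,y}$ for its distribution.

**Lemma 1.** *Let $B$ and $B'$ be cut sets.*

*(a) At any possible $B'$-context and action at time $t$, the outcome distributions of $M_{B'}$ and $M_{B\cup B'}$ are within $\eta_t(B)$ in total variation.*

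*(b) $|\theta_{B\cup B'}-\theta_{B'}|\le\eta(B)$. In particular, $|\theta_B-v(\pi_e)|\le\eta(B)$.*

*(c) If a possible history ends at a node $y\in B$, then the distribution of its future under $\pi_e$ in $M$ is within $\eta(B)$ of $Q_{B,y}$.*

*Proof.* For (a), let $x'$ be the $B'$-context and $x$ the corresponding $(B\cup B')$-context. If $x=x'$, then the two distributions are equal. Otherwise $x$ is a $B$-context by Property 2, and every history ending with $x$ has this $B$-context by Property 1. Both distributions are averages of $M(\cdot\mid h,a)$ over such histories, so they are within $\eta_t(B)$.

For (b), couple the two models step by step using (a). They separate with probability at most $\eta(B)$, and total rewards lie in $[0,1]$. The second claim is the case $B'=\emptyset$. Part (c) follows from the same coupling with $B'=\emptyset$, started at the given history. $\square$

Next we recall the relative deviation bounds of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets picks out at most $\Pi$ subsets of any $2n_0$ points. Let $\widehat P$ be the empirical measure of $n_0$ independent samples. With probability at least $1-\delta'$, every set $E$ in the class satisfies
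$$|\widehat P(E)-P(E)|\le\alpha'\sqrt{\max\{\widehat P(E),P(E)\}},\qquad \alpha':=2\sqrt{\log(8\Pi/\delta')/n_0}.$$

**Lemma 2.** *On this event, if $0\le f\le b$ and all of the sets $\{f>z\}$, $z\ge0$, are in the class, then $\big|\sqrt{\widehat{\mathbf E}f}-\sqrt{\mathbf Ef}\big|\le\alpha'\sqrt b$.*

*Proof.* For each $z$ we have $\big|\sqrt{\widehat P(f>z)}-\sqrt{P(f>z)}\big|\le\alpha'$. Apply the triangle inequality in $L^2([0,b],dz)$. $\square$

## B. SPLICE Proofs

Fix a pass and a time $t$. The variables $F_j^\pm\in[0,2^j]$ are defined using only the folds after $t$. For $F\in\{1\}\cup\{F_j^\pm\}$, a level set of $\phi F$ is specified by $y$, $x$, $F$, two thresholds on $\rho_{u:t}$, and one threshold on $\rho_{u:t}F$. We may therefore take $\Pi=3LN^2J(2n+1)^3$.

Apply Lemma 2 conditionally on the later folds, with $\delta'=\delta/(LJ)$. With probability at least $1-\delta$, for all passes, times, roll-ins, $j$, and signs,
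$$\Big|\sqrt{\widehat{\mathbf E}_t\phi}-\sqrt{\mathbf E\phi}\Big|\le\alpha,\qquad \Big|\sqrt{\widehat{\mathbf E}_t[\phi F_j^\pm]}-\sqrt{\mathbf E[\phi F_j^\pm]}\Big|\le2^{j/2}\alpha. \tag{7}$$
The rest of the proof is deterministic on this event. Expectations are over a fresh trajectory, with the output of the algorithm held fixed.

Fix $B$ and $K$, and drop the superscript $B$ from the weights. We may discard the impossible nodes of $B$ and add the initial node, since neither changes any context. Let
$$\eta:=\eta(B),\qquad \nu:=5\alpha N\sqrt{2KLJ}\le CNL\sqrt{K/n}\,\log(2nN/\delta).$$
We may assume that $\nu\le1$, since otherwise the theorem is trivial. Then $K/n\le\nu^2\le\nu$. In Appendices B.1–B.3 we consider a pass with $\tau\ge2J\eta$. Let $\widehat B$ be its set of accepted nodes, and let $x_t:=(t,S_t)$.

### B.1. The Nodes of $B$ Are Accepted

Let $x\in B$ be at time $t$, and let $\mu_j^\pm$ be the mean of $Y_t^\pm\mathbf 1\{U_t\in I_j\}$ under $Q_{B,x}$. Then $\sum_j(\mu_j^++\mu_j^-)\le\bar c_t$.

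For a history $h$ ending at $x$, the quantity $\mathbf E[F_j^\pm\mid H_t=h]$ is the mean of $Y_t^\pm\mathbf 1\{U_t\in I_j\}$ when $\pi_e$ is run from $h$. By Lemma 1(c), it is at most $\mu:=\min\{1,\mu_j^\pm+\eta\}$. Every roll-in is a function of $H_t$, so $\mathbf E[\phi F_j^\pm]\le\mu\,\mathbf E\phi$. By (7), this $\mu$ satisfies (2).

Hence $\hat\mu_j^\pm(x)\le\mu_j^\pm+\eta$, and the sum in step 3 is at most $\bar c_t+2J\eta$. Therefore $B\subseteq\widehat B$.

### B.2. Accepted Values Are Accurate on Average

Fix $t$ and a sign, which we omit from the notation. At an accepted node, $\sum_j\hat\mu_j(x)\le2$. So (2) and (7) give, for every roll-in to an accepted node $x$,
$$\sqrt{\mathbf E[\phi F_j]}\le\sqrt{\hat\mu_j(x)\,\mathbf E\phi}+5\cdot2^{j/2}\alpha. \tag{8}$$

We now construct the mixture of roll-ins. Under $Q_B$, all ratios and all values $w(y)$ at visited nodes of $B$ are positive. Call a visit to $y\in B$ at a time $u\le t$ *$j$-usable* if
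$$\rho_{u:t}\le\kappa_{y,j}:=2^{1-j}K/w(y).$$

Let $h$ range over the histories with $Q_B(h)>0$ that end at a node $y=y(h)\in B$ at a time $u\le t$. Note that $\sum_hQ_B(h)\le L$. Let $\kappa'_{h,j}$ be the maximum of $\kappa_{y',j}/\rho_{u':u}$ over the visits to nodes $y'\in B$ at times $u'<u$ in $h$, or zero if there are none. After $h$, the visit to $y$ is the *earliest* $j$-usable visit exactly when
$$E_{h,j}:=\{\kappa'_{h,j}<\rho_{u:t}\le\kappa_{y,j}\}$$
occurs. For a fixed $h$, this event concerns only the future from $y$.

Define two functions of that future:
$$f_h:=\mathbf 1\{x_t\in\widehat B\}\sum_j\mathbf 1_{E_{h,j}}\mathbf 1\{U_t\in I_j\}\,Y_t\in[0,1],$$
$$f'_h:=\mathbf 1\{x_t\in\widehat B\}\sum_j\mathbf 1_{E_{h,j}}\,\hat\mu_j(x_t)\in[0,2].$$
Let $p_0:=\sum_hQ_B(h)\,\mathbf E_{Q_{B,y}}f_h$, and define $p_0'$ in the same way from $f_h'$.

Let $\mathcal L_t$ be the event that $x_t\in\widehat B$ and there is no $j<J$ for which both $U_t\in I_j$ and some visit is $j$-usable. For each $j$, the earliest $j$-usable visit is unique when it exists. The Markov property of $Q_B$ at the nodes of $B$ therefore gives
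$$\mathbf E_{Q_B}\big[\mathbf 1\{x_t\in\widehat B\}Y_t\big]\le p_0+Q_B(\mathcal L_t),\qquad p_0'\le\mathbf E_{Q_B}\Big[\mathbf 1\{x_t\in\widehat B\}\sum_j\hat\mu_j(x_t)\Big]. \tag{9}$$

Next we pass to the true environment. Let $Q_y$ be the distribution of the future in $M$ when $\pi_b$ is used up to $y$, conditioned on visiting $y$, and $\pi_e$ is used afterwards. Define $p$ and $p'$ like $p_0$ and $p_0'$, with $Q_y$ in place of $Q_{B,y}$. By Lemma 1(c),
$$|p-p_0|\le L\eta,\qquad |p'-p_0'|\le2L\eta.$$

Let $\phi_{h,x,j}$ be the roll-in from $y(h)$ to $x$ with thresholds $\kappa'_{h,j}$ and $\kappa_{y,j}$. Let $\lambda_{h,j}:=Q_B(h)\kappa_{y,j}/P(y)$. A change of measure gives
$$p=\sum_{h,x,j}\lambda_{h,j}\,\mathbf E[\phi_{h,x,j}F_j],\qquad p'=\sum_{h,x,j}\lambda_{h,j}\,\hat\mu_j(x)\,\mathbf E[\phi_{h,x,j}],$$
where $x$ ranges over the accepted nodes at time $t$. The histories that end at $y$ have total mass $Q_B(y)=w(y)P(y)$, so
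$$\sum_{h,x,j}\lambda_{h,j}2^j\le\sum_{y,x,j}2K\le2KLN^2J.$$

The coefficients $\lambda_{h,j}$ are nonnegative, so (8) and Minkowski's inequality give $\sqrt p\le\sqrt{p'}+\nu$. It follows that $\min\{p,1\}\le p'+2\nu$. Since $p_0\le1$, we have $p_0\le\min\{p,1\}+L\eta$, and hence
$$p_0\le p_0'+2\nu+3L\eta. \tag{10}$$

At an accepted node, $\sum_j\hat\mu_j^+\le\widehat V+\tau$ and $\sum_j\hat\mu_j^-\le\bar c_t-\widehat V+\tau$. Using (9) and (10) for both signs, we obtain
$$\Big|\mathbf E_{Q_B}\big[\mathbf 1\{x_t\in\widehat B\}\big(Y_t^+-\widehat V(x_t)\big)\big]\Big|\le\tau+2\nu+3L\eta+Q_B(\mathcal L_t). \tag{11}$$

### B.3. The Error of One Pass

Since $B\subseteq\widehat B$, no node of $B$ is visited strictly between $t$ and $t^+$. By (1), $W_tU_t=G_{t^+-1}$.

Suppose that $W_t\le K$ and $G_{t^+-1}\le K$. If $U_t\in I_j$ for some $j<J$, then $2^j\le\max\{1,2U_t\}$. Hence $2^jW_t\le2K$, and the latest visit to $B$ is $j$-usable. Otherwise $U_t>2^{J-1}\ge n$, and so $W_t<K/n$. This last event has probability
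$$Q_B(W_t<K/n)=\mathbf E\big[W_t\mathbf 1\{W_t<K/n\}\big]\le K/n\le\nu.$$
Along a trajectory, different times $t$ with $x_t\in\widehat B$ have different values of $t^+$. Therefore
$$\sum_tQ_B(\mathcal L_t)\le T_B(K)+L\nu.$$

The initial node is accepted, so the following sum telescopes:
$$\sum_t\mathbf 1\{x_t\in\widehat B\}\big(Y_t^+-\widehat V(x_t)\big)=\sum_tR_t-\hat v_\tau.$$
Summing (11) over $t$ and using Lemma 1(b) gives
$$|\hat v_\tau-v(\pi_e)|\le L\tau+4L^2\eta+T_B(K)+3L\nu. \tag{12}$$

### B.4. Proof of Theorem 1

Let $\tau^\star:=(2J+4L)\eta+T_B(K)/L+3\nu$. We show that the error is at most $8L\tau^\star$, which gives the stated bound. This is trivial if $\tau^\star>1$.

Otherwise let $i^\star$ be the largest index with $\tau_{i^\star}\ge\tau^\star$. Since $\tau_{J-1}\le1/n\le\tau^\star$, we have $\tau_{i^\star}\le2\tau^\star$. By (12), the intervals with indices $0,\dots,i^\star$ all contain $v(\pi_e)$. The output therefore lies in the interval with index $i^\star$, and its error is at most $4L\tau_{i^\star}\le8L\tau^\star$.

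It remains to bound the running time. Fix a pass, $t$, $u$, $j$, and a sign. Group fold $t$ by $(S_u,S_t)$, and sort each group by $\rho_{u:t}$. A roll-in selects a consecutive block of positive ratios in one group. For a given block, (2) is most restrictive when $\kappa$ is the largest ratio in the block. With prefix sums, all blocks can be checked in $O(n_0^2)$ operations. Nodes that are absent from the fold are accepted with value zero and need no work. The total is $O(J^2L^2n_0^2)=O(n^2\log^2(2n))$. $\square$

### B.5. Proof of Corollary 2

Let $n^\star:=n_B^\star(\varepsilon')$ and $K:=7n^\star$. Fix $t$, and compare the reward functions
$$f_0:=0,\qquad f_1:=\mathbf 1\{\max(W_t,G_t)>K\}.$$
Since $\mathbf EW_t=\mathbf EG_t=1$, Markov's inequality gives $P(f_1=1)\le2/K$. So the two labelings of the same $n^\star$ trajectories differ with probability at most $2/7$.

Run the informed estimator on both labelings, with the same internal randomness. With probability at least $1/3-2/7>0$, it succeeds on both and sees the same data. Thus the mean of $f_1$ under $\pi_e$ is at most $2\varepsilon'$.

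Because $\eta(B)=0$, $Q_B$ is the true distribution under $\pi_e$. Hence $T_B(K)\le4L\varepsilon'$. Take $\varepsilon'=c\varepsilon/L$ and apply Theorem 1. $\square$

## C. CUBE Proofs

### C.1. Missing Mass

The population version of (3) is
$$\bar W_0:=1,\qquad \bar G_t:=\psi_K(\bar W_t\rho_t),\qquad \bar W_{t+1}:=\mathbf E[\bar G_t\mid X_{t+1}^B].$$
Its *missing mass* is $m(B,K):=1-\mathbf E\bar G_{L-1}$.

The function $\psi_K$ is increasing, concave, and 1-Lipschitz. The function $z-\psi_K(z)=z^2/(K+z)$ is nonnegative and convex. By (6) and induction, $\bar W_t\le W_t^B$ and $\bar G_t\le G_t^B$. Since $\mathbf E[\rho_t\mid H_t]=1$, the missing mass is the sum over $t$ of $\mathbf E[\bar W_t\rho_t-\bar G_t]$. Also, $\mathbf E[G_t^B-\bar G_t]\le m(B,K)$ for every $t$. Therefore
$$0\le m(B,K)\le\frac{\chi(B)}K,\qquad 0\le\theta_B-\sum_t\mathbf E[\bar G_tR_t]\le m(B,K). \tag{13}$$

The next lemma shows that adding correct cuts to any model cannot increase its missing mass.

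**Lemma 3.** $m(B\cup B',K)\le m(B',K)+\eta(B)$.

*Proof.* Write $\bar W',\bar G'$ for the weights of $B'$. Write $\bar W,\bar G,X$ for the weights and contexts of $B\cup B'$. Let
$$e_t:=\mathbf E\big(\mathbf E[\bar W'_t\mid X_t]-\bar W_t\big)_+ ,$$
so that $e_0=0$.

Given $X_t$, the action $A_t$ is independent of $H_t$. Jensen's inequality therefore gives $\mathbf E[\bar G_t'\mid X_t,A_t]\le\psi_K\big(\mathbf E[\bar W_t'\mid X_t]\rho_t\big)$. Since $\psi_K$ is increasing and 1-Lipschitz,
$$\mathbf E\big(\mathbf E[\bar G_t'\mid X_t,A_t]-\bar G_t\big)_+\le e_t. \tag{14}$$

Next we condition on the outcome as well. Let $x'$ range over the $B'$-contexts that determine $X_t=x$. Then
$$\begin{aligned}&\mathbf E\big(\mathbf E[\bar G_t'\mid X_t,A_t,O_t]-\mathbf E[\bar G_t'\mid X_t,A_t]\big)_+\\&\qquad=\sum_{x,a,o}\Big(\sum_{x'}P(x',a)\,\bar G_t'(x',a)\big[P(o\mid x',a)-P(o\mid x,a)\big]\Big)_+\le\eta_t(B),\end{aligned}$$
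by Lemma 1(a) and $\mathbf E\bar G_t'\le1$.

By Properties 2 and 3, $X_{t+1}$ is a function of $(X_t,A_t,O_t)$ and also a function of $X_{t+1}^{B'}$. In particular, $\mathbf E[\bar G_t'\mid X_{t+1}]=\mathbf E[\bar W'_{t+1}\mid X_{t+1}]$. Adding the last two displays and conditioning on $X_{t+1}$ gives $e_{t+1}\le e_t+\eta_t(B)$. Finally, (14) with $t=L-1$ gives $\mathbf E\bar G'_{L-1}-\mathbf E\bar G_{L-1}\le\eta(B)$. $\square$

### C.2. The Error Bars Are Valid and Tight

**Lemma 4.** *With probability at least $1-\delta$, every candidate $\xi=(B,K)$, with $m:=m(B,K)$, satisfies*
$$|\hat\theta_\xi-\theta_B|\le\tfrac32m+75d_\xi\le\hat r_\xi\le\tfrac92m+525d_\xi .$$

*Proof.* For any fixed $\omega:B\to\{0,1/n,\dots,K\}$, the recursion (3) defines functions $\widehat W_t$ of $X_t^B$ and $\widehat G_t$ of $(X_t^B,A_t)$, with values in $[0,K]$. Consider the functions
$$\widehat G_{L-1},\qquad\sum_t\widehat G_tR_t,\qquad \sigma(X_{t+1}^B)\,(\widehat G_t-\widehat W_{t+1})\quad(t\le L-2), \tag{15}$$
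where $\sigma$ assigns a sign to each word of $B$ and is zero elsewhere. Each such $f$ has $|f|\le K$. Write $\iota:=\iota(B)$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|\widehat{\mathbf E}f-\mathbf Ef|\le\sqrt{\frac{2\iota\,\mathbf Ef^2}n}+\frac{4K\iota}{3n}\le\frac{\mathbf Ef^2}{60K}+\frac{32K\iota}n. \tag{16}$$

Let $Z:=|\mathcal S||\mathcal A||\mathcal R|$. A cut set with $\|B\|=k$ can be written as $k$ symbols, each marked with a starting time or as a continuation. So there are at most $(Z(L+1))^k$ such sets. Including the choices of $K$, $\omega$, $\sigma$, and $t$, there are at most $3Ln(8ZLn^2)^k$ functions in (15). Summing the failure probabilities over $k\ge0$ shows that (16) holds for all of them with probability at least $1-\delta$.

On this event, fix a candidate and let $\omega$ be the one computed from the data. Write $d:=d_\xi$, and define
$$\ell_t:=\mathbf E[\widehat W_t\rho_t-\widehat G_t],\qquad \Lambda:=\sum_t\ell_t,\qquad b:=\sum_{t\le L-2}\mathbf E\big|\mathbf E[\widehat G_t\mid X_{t+1}^B]-\widehat W_{t+1}\big|.$$

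First we bound the second moments. Since $\psi_K(z)^2\le K(z-\psi_K(z))$, we have $\mathbf E\widehat G_t^2\le K\ell_t$. Jensen's inequality for $z^2/(K+z)$, together with $\widehat W_t\le K$, gives $\mathbf E\widehat W_t^2\le2K\ell_t$.

Next we bound $b$. By Property 3, only contexts in $B$ contribute to it. So its $t$-th term equals $\mathbf Ef$ for a function $f$ of the third kind in (15). The definition of $\omega$ gives $|\widehat{\mathbf E}f|\le1/n$, and $\mathbf Ef^2\le K(\ell_t+2\ell_{t+1})$. Summing (16) over $t$ gives
$$b\le\Lambda/20+33d.$$

Clipping and conditional expectation do not increase $L^1$ distances, and multiplying functions of $H_t$ by $\rho_t$ preserves them. By induction, $\mathbf E|\widehat G_t-\bar G_t|\le b$ for every $t$. Hence
$$\Lambda=1-\mathbf E\widehat G_{L-1}+\sum_{t\le L-2}\mathbf E[\widehat W_{t+1}-\widehat G_t]\le m+2b.$$
The last two displays give $b\le m/18+37d$ and $\Lambda\le10m/9+74d$.

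The first two functions in (15) have $\mathbf Ef^2\le K\Lambda$, because $\sum_tc_t\le1$. So each of
$$\big|1-\widehat{\mathbf E}\widehat G_{L-1}-m\big|\qquad\text{and}\qquad\Big|\hat\theta_\xi-\sum_t\mathbf E[\bar G_tR_t]\Big|$$
is at most $b+\Lambda/60+32d\le m/2+75d$. The lemma follows from (13) and the definition of $\hat r_\xi$. $\square$

### C.3. Proof of Theorem 2

We work on the event of Lemma 4. First we show that $\hat\beta_\xi\le\eta(B)$ for every candidate $\xi=(B,K)$. Condition (4) holds with $\beta=\eta(B)$ by Lemmas 1(b) and 4. For (5), note that $d_{\xi\vee\xi'}\le d_\xi+d_{\xi'}$. If $K'\le K$, then Lemmas 3 and 4 give
$$\hat r_{\xi\vee\xi'}\le\tfrac92\big(m(B',K')+\eta(B)\big)+525(d_\xi+d_{\xi'})\le7(\hat r_\xi+\hat r_{\xi'})+5\eta(B).$$

Let $\hat\xi$ be the selected candidate. Condition (5) applies to the pair $\xi,\hat\xi$ in at least one order, so
$$\hat r_{\xi\vee\hat\xi}\le7(\hat r_\xi+\hat r_{\hat\xi})+5(\hat\beta_\xi+\hat\beta_{\hat\xi}).$$
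Using (4) in both orders, and then the minimality of $\hat\xi$,
$$|\hat\theta_{\hat\xi}-\hat\theta_\xi|\le2\hat r_{\xi\vee\hat\xi}+\hat r_\xi+\hat r_{\hat\xi}+\hat\beta_\xi+\hat\beta_{\hat\xi}\le30(\hat r_\xi+\hat\beta_\xi).$$
Also, $|\hat\theta_\xi-v(\pi_e)|\le\hat r_\xi+\eta(B)$. By Lemma 4 and (13), the error of CUBE is therefore at most
$$31\,\eta(B)+31\left(\frac{9\chi(B)}{2K}+\frac{525LK\iota(B)}n\right).$$

If $L\chi(B)\iota(B)\ge n$, then the theorem is trivial. Otherwise, since $\chi(B)\ge1$, the number $\sqrt{n\chi(B)/(L\iota(B))}$ lies in $[1,n]$. Taking $K$ to be its ceiling completes the proof. $\square$

## D. Lower Bound Proofs

In each construction the actions are $\{0,1\}$. Unless we say otherwise, $\pi_b$ is uniform and $\pi_e$ always selects action $1$. Only the last reward can be nonzero.

### D.1. Proof of Proposition 1

Let $u:=\lfloor L/2\rfloor$. Set $S_t=0$ for $t\le u$ and $S_{u+1}=A_{u-1}$. The state then stays constant until termination, and $R_{L-1}=S_{L-1}$. So $v(\pi_e)=1$. If $B$ contains all nodes except those at time $u$, then $\eta(B)=0$ and all hybrid weights are at most $4$.

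Let $\hat q$ and $\hat v$ be the value functions of the fitted model. As in Thomas & Brunskill (2016), unobserved state–action pairs lead to termination, and we give them reward zero. The $j$-step return is
$$\hat v(0,S_0)+\sum_{i=1}^n\sum_{t\le j}w_t^i\big[R_t^i-\hat q(t,S_t^i,A_t^i)+\hat v(t+1,S_{t+1}^i)\big],$$
where $w_t^i$ is proportional to the value of $\rho_{0:t+1}$ on trajectory $i$.

For $t\ne u$ the outcome is a deterministic function of the state, so the bracket is zero. For $t=u$, all of the weights are zero unless some trajectory has $A_0=\dots=A_u=1$. This has probability at most $n2^{-L/2}$. Outside that event, every $j$-step return equals $\hat v(0,S_0)$.

This value is at most the fraction of trajectories with $A_{u-1}=1$ among those with $A_u=1$, taken to be zero if there are none. The fraction has mean at most $1/2$. By Markov's inequality, it is at most $3/4$ with probability at least $1/3$. $\square$

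### D.2. Proof of Theorem 3

We use a second-moment bound for a mixture of alternatives, as Cai & Low (2004) do for sparse linear functionals.

At time $0$ both policies are uniform. At times $t=1,\dots,r$ the state is uniform on $\{1,\dots,q\}\times\{0,1\}$, independently of the past. Index the bits of $z$ by pairs $(t,i)$. Call the state $(i,b)$ *open* at time $t$ if $b=z_{t,i}$, and let $B_z$ be the $k$ nodes at these times that are not open. Let $E_z$ be the event that, at all times $1,\dots,r$, the state is open and the action is $1$.

In $M_z$, the last reward is Bernoulli with mean $\frac12+\Delta\mathbf 1_{E_z}$, where
$$\Delta:=\frac{2^r}8\sqrt{k/n}\le\frac18.$$
In $M_0$, its mean is $1/2$. The values of $\pi_e$ in the two environments differ by $\Delta2^{-r}=\frac18\sqrt{k/n}$.

After a visit to $B_z$, the past has no influence on the future. So $\eta(B_z)=0$, and $w=1$ on $B_z$. The latest visit to $B_z$ is at time $t-j\ge1$ with probability $2^{-j-1}$, and there is no visit with probability $2^{-t}$. Hence
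$$\mathbf E[G_t^2]=\sum_{j=0}^{t-1}2^{-j-1}2^{j+1}+2^{-t}2^t=t+1.$$
This gives $\chi(B_z)\le L^2$. An estimator that is told $z$ can compute the sample mean of $G_rR_r$, which is unbiased and has variance at most $L/n$. This proves part 1.

For part 2, let $z$ and $z'$ be independent and uniform. Let $o_t$ be the fraction of indices $i$ with $z_{t,i}=z'_{t,i}$, and let $\bar o$ be the average of $o_1,\dots,o_r$. The likelihood ratio of one trajectory under $M_z$ relative to $M_0$ is $1+2\Delta(2R_r-1)\mathbf 1_{E_z}$. Also, $P(E_z\cap E_{z'})=4^{-r}\prod_to_t$. So the likelihood ratio of the uniform mixture of $n$-trajectory distributions has second moment
$$\mathbf E_{z,z'}\Big(1+4\Delta^24^{-r}\prod_to_t\Big)^n\le\mathbf E_{z,z'}\exp\Big(\frac k{16}\,\bar o^{\,r}\Big),$$
by the inequality of arithmetic and geometric means.

The variable $\bar o$ is the mean of $k$ fair bits. By Hoeffding's inequality it exceeds $3/4$ with probability at most $e^{-k/8}$. The second moment is therefore at most
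$$\exp\big(k(3/4)^r/16\big)+e^{-k/16}\le e^{1/16}+e^{-3}<1.12.$$
So the mixture is within total variation $\frac12\sqrt{0.12}<\frac15$ of the distribution under $M_0$. The two error probabilities of any test between them sum to at least $4/5$. Thresholding an estimator halfway between the two values gives such a test, which proves part 2. $\square$

### D.3. Proof of Theorem 4

The construction lets the behavior policy erase the evidence that separates the two environments. Overwriting is used for a different OPE lower bound by Luo et al. (2026).

Let $S_1,\dots,S_{L-1}$ be fair bits, each independent of the past. For $i\in\{0,1\}$, define
$$\zeta_0^i:=i,\qquad \zeta_{t+1}^i:=\begin{cases}\zeta_t^i&\text{if }A_t=1,\\ S_{t+1}&\text{if }A_t=0.\end{cases}$$
In $M^i$, let $R_{L-1}=\zeta^i_{L-1}$. Then $\zeta^i$ is the state of an MDP that generates the rewards, and $v(\pi_e)=i$. Under $\pi_e$ this state always equals $i$, and $P(\zeta_t^i=i,A_t=1)\ge1/4$. This proves part 1.

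The two summaries agree after the first use of action $0$. So the two environments can be coupled to produce the same trajectory unless $A_0=\dots=A_{L-2}=1$. The two distributions of the data are therefore within total variation $n2^{1-L}\le1/4$. The values differ by $1$, so part 2 follows by the same testing argument as above. $\square$

## E. Future Work

Several questions remain. We do not know whether the guarantee of CUBE can be attained in polynomial time, or what the optimal powers of $N$ and $L$ in Theorem 1 are. When the environment is an MDP, our bounds are larger than those of a model-based estimator by polynomial factors, and doubly robust control variates might reduce this gap. Our proofs also use that the policies depend only on the time and the current state, and that states can be matched exactly. Removing either restriction, and studying how SPLICE behaves empirically with less conservative thresholds, would be natural next steps.
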